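# The Price of Outliers in Second-Order Nonconvex Optimization: An Unconditional Memory–Sample Tradeoff

Claude

*Autonomous unpublished manuscript*

## Abstract

Li et al. showed that an approximate second-order stationary point (SOSP) of a $D$-dimensional stochastic objective can be found with dimension-independent error from $\tilde O(D^2/\epsilon)$ samples, of which an $\epsilon$-fraction are outliers. Their algorithm estimates the entire Hessian, and they suggested that this is unavoidable.

We prove a form of this statement without complexity assumptions. Let $\epsilon\ge D^{-10}$ be sufficiently small. An algorithm that makes $p$ passes over $n$ samples in a fixed order, keeps $s$ bits of memory, and matches their error up to a constant factor must satisfy
$$ps=\tilde\Omega\big(\min\{D^2,\ D^4/(\epsilon n)\}\big).$$
With polylogarithmically many passes, their sample size therefore requires the memory of a full Hessian, and nearly linear memory requires nearly cubically many samples. For constant $\epsilon$, the same bound holds for rank-one Gaussian matrix sensing, even with noiseless measurements. Without outliers, that problem needs only nearly linear samples and memory.

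The tradeoff places no restriction on algorithms with $ps\ge D^2$. For these we give a conditional result: if noisy $k$-XOR is hard below its spectral threshold for every even $k$, no polynomial-time algorithm finds a dimension-independent SOSP from $D^{2-\delta}$ samples at any constant corruption rate.

## 1 Introduction

Training data may contain points that were mismeasured or planted by an attacker. Since [DKK+16, LRV16], many estimation tasks have acquired efficient algorithms whose error under such corruption does not grow with the dimension. This paper concerns the minimization of a smooth nonconvex function $\bar f(x)=\mathbb E f(x,A)$ on $\mathbb R^D$ in the following model.

**Definition 1.1 (Strong Contamination Model).** An adversary sees $n$ independent samples and replaces at most $\epsilon n$ of them arbitrarily. The resulting sequence is *$\epsilon$-corrupted*.

A point $x$ is an *$(\epsilon_g,\epsilon_H)$-SOSP* if $\|\nabla\bar f(x)\|\le\epsilon_g$ and $\nabla^2\bar f(x)\succeq-\epsilon_HI$. The second condition excludes strict saddle points. In many low rank problems it forces $x$ to be near a global minimum.

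Robustness and second-order stationarity are each inexpensive on their own. First-order stationary points can be found from robust gradient estimates [PSBR20, DKK+19]. Each estimate takes $\tilde O(D/\epsilon)$ samples, $\tilde O(D)$ memory and polylogarithmically many passes [DKPP22]. On clean data, perturbed stochastic gradient descent escapes saddle points while storing one vector [JNG+21].

Achieving both has been much more expensive. The gradient-based method of [YCKB19] has dimension-dependent error. Li, Cheng, Diakonikolas, Diakonikolas, Ge and Wright [LCD+23] removed this dependence by treating the Hessian as a vector in $\mathbb R^{D^2}$ and estimating it robustly. Suppose the gradient and the vectorized Hessian have covariances bounded by $\sigma_g^2$ and $\sigma_H^2$. Under smoothness and bounded-iterate conditions, they find an $(O(\sigma_g\sqrt\epsilon),O(\sigma_H\sqrt\epsilon))$-SOSP from $\tilde O(D^2/\epsilon)$ samples.

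As evidence that the full Hessian is needed, they proved a quadratic Statistical Query (SQ) lower bound for noisy matrix sensing. Such a bound does not by itself show that outliers are costly. SQ algorithms need quadratically many samples to estimate the rank-one mean of a Gaussian matrix even without outliers, although the top eigenvector succeeds with linearly many [DH21]. We therefore ask:

> *Must a robust optimizer pay for the whole Hessian in order to escape a saddle point? Can this be proved without restricting the computations it performs?*

We answer both questions affirmatively for optimizers that scan their data polylogarithmically many times. Up to logarithmic factors, they need either the memory of a Hessian or more samples than [LCD+23] use.

The closest earlier work is that of Dudeja and Hsu [DH24], who build on [DS18]. They prove lower bounds on samples × passes × memory for tensor PCA. For non-Gaussian component analysis and canonical correlation analysis, their bounds require a signal that vanishes with the dimension. Outliers that hide a constant amount of curvature necessarily leave a large second-moment signal, so we need a different argument.

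Other recent memory bounds treat sparse planted structures [GHPS26] and single-pass robust mean testing [MST26]. Our analysis follows the branching-program approach of [Raz16, GRT18], which was extended to several passes for parity learning in [LTWY23, PL26].

### 1.1 Our Results and Contributions

Our lower bounds hold for a very simple objective.

**Definition 1.2 (Rank-One Factorization).** A distribution over symmetric matrices $H\in\mathbb R^{D\times D}$ is *$\sigma$-admissible* if $\|\mathbb EH\|_{\rm op}\le1$ and $\mathrm{Cov}(\mathrm{vec}\,H)\preceq\sigma^2I$. The loss is $f(x,H)=\frac14\|xx^\top-H\|_F^2$.

On any ball of constant radius, these instances satisfy [LCD+23, Assumption 1.4] with $\sigma_H=\sigma$ and $\sigma_g=O(\sigma)$.

**Definition 1.3 (Streaming Algorithms).** An *$(n,p,s)$-algorithm*, with $n,p,s\ge1$, reads $n$ samples $p$ times in the same order and keeps an $s$-bit state. The next state is an arbitrary measurable function of the time, the current state and the entire current sample. The output is a function of the final state. All these functions may depend on a free random seed.

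Only the information carried from one sample to the next is charged. Computation, workspace and derivatives of the current sample function are free.

**Theorem 1.4 (Memory–Sample Tradeoff for Robust SOSPs).** *For every $K\ge1$ there are $\epsilon_0,c>0$ such that the following holds for large $D$. Let $D^{-10}\le\epsilon\le\epsilon_0$ and $\sigma=1/(100K\sqrt\epsilon)$. Suppose an $(n,p,s)$-algorithm, given $\epsilon$-corrupted samples from any $\sigma$-admissible distribution, outputs a $(K\sigma\sqrt\epsilon,K\sigma\sqrt\epsilon)$-SOSP with probability at least $2/3$. Then*
$$ps\ \ge\ \frac{c}{\log^{17}D}\,\min\Big\{D^2,\ \frac{D^4}{\epsilon n}\Big\}.$$

The bound is tight up to logarithmic factors at the sample size of [LCD+23], counting each stored number as polylogarithmically many bits. Indeed, the filter of [DKPP22, Sections 1.2 and 3] estimates $\mathbb EH$ to Frobenius error $O(\sigma\sqrt\epsilon)$ using $\tilde O(D^2/\epsilon)$ samples, $\tilde O(D^2)$ memory and polylogarithmically many passes. Minimizing the plug-in objective then gives an SOSP with error $O(\sigma\sqrt\epsilon)$.

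At the other end, a method with $ps=\tilde O(D)$ needs $\tilde\Omega(D^3/\epsilon)$ samples. This covers clipped gradient descent, momentum, and diagonal or limited-memory preconditioning, when they are run for polylogarithmically many epochs.

The same obstruction holds for the main application of [LCD+23].

**Theorem 1.5 (Memory–Sample Tradeoff for Robust Matrix Sensing).** *Fix $\epsilon\in(0,1/2)$. A clean sample is $(A,\langle A,uu^\top\rangle+\zeta)$, where $u\in\mathbb R^d$ is a unit vector, $A$ has independent standard Gaussian entries, and $\zeta$ is independent Gaussian noise of any fixed variance, possibly zero. Suppose that for every $u$ an $(n,p,s)$-algorithm, given $\epsilon$-corrupted samples, outputs $\hat M$ with $\|\hat M-uu^\top\|_F\le1/2$ with probability at least $2/3$. Then, for large $d$,*
$$ps\ \ge\ \frac{c_\epsilon}{\log^{17}d}\,\min\Big\{d^2,\ \frac{d^4}{n}\Big\}.$$

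Without outliers, the noisy power method [HP14] solves this problem in one pass with $n,s=\tilde O(d)$. Any constant fraction of outliers thus raises the sample complexity of nearly linear memory methods from $\tilde O(d)$ to $\tilde\Omega(d^3)$.

We do not know whether $D^4/(\epsilon ps)$ samples suffice when $ps\ll D^2$. We also prove no unconditional bound for $ps\ge D^2$. For unrestricted memory we use a standard average-case assumption; see [KMOW17, BH26] for evidence and background.

**Assumption 1.6 (Noisy XOR).** There is $\nu\in(0,1/2)$ such that the following holds for every even $k\ge4$. Draw $x\in\{\pm1\}^m$ uniformly, and draw $\lceil m^{(k-1)/2}\rceil$ independent uniform $k$-subsets $I\subset[m]$. Label each by $x^I=\prod_{i\in I}x_i$, flipped independently with probability $\nu$. Every polynomial-time algorithm has advantage $o(1)$ in distinguishing these labels from uniform ones.

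**Theorem 1.7 (Lower Bound for Polynomial-Time Algorithms).** *Under Assumption 1.6, fix any $\epsilon,\delta>0$ and $K\ge1$, and let $\sigma=1/(100K)$. No polynomial-time algorithm, given at most $D^{2-\delta}$ $\epsilon$-corrupted samples, finds a $(K\sigma,K\sigma)$-SOSP with probability $2/3$ for all $\sigma$-admissible distributions and all large $D$.*

### 1.2 Our Techniques

**The hard instance.** As in [DKS17, LCD+23], outliers cancel the first moment in the direction $uu^\top$. This creates a second-moment signal proportional to $u^{\otimes4}$. Its partial trace would reveal $u$ to a linear-memory spectral method in the style of [HSSS16]. Our outliers also cancel this partial trace, up to negligible error. What remains is a spherical harmonic of degree four, which moves a fixed statistic by only $\tilde O(d^{-2})$.

**Accounting for forgotten information.** Bounding all the information that the algorithm ever writes loses too much. We instead express a truncated likelihood ratio of the *current* state through the conditional expectation of one martingale. Conditioning on an $S$-bit state moves this martingale by $\tilde O((\sqrt{nS}+S)/d^2)$. The estimate holds separately for every state of probability at least $2^{-2S}$. Consequently, the familiar device of guessing the states between passes costs only a factor $p$.

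**Noiseless measurements.** Exact measurements have no density with respect to the reference distribution. A Fourier argument shows that, on average over $u$, they can be replaced by a smooth surrogate on all events of probability $e^{-o(d^2)}$.

**The reduction.** We read XOR equations as matrix entries, as in [BM16], which gives samples with mean $\pm uv^\top$. Brennan and Bresler [BB20] turn such signals into unbalanced mixtures using hyperplane incidence matrices. We obtain a similar effect by arranging the signs to be all the nontrivial characters of one hidden vector.

### 1.3 Roadmap

Section 2 collects preliminaries. Section 3 proves a general streaming bound, constructs the hard instance, and proves Theorems 1.4 and 1.5. Section 4 proves Theorem 1.7. Two estimates for the hard instance are proved in Appendix A.

## 2 Preliminaries

We write $\mathbb E_u$ for expectation over the prior on $u$, and $\|\cdot\|_q$ for the corresponding $L^q$ norm. Except in Theorem 3.1, the prior is uniform on the unit sphere of $\mathbb R^d$. The standard normal density is $\varphi$. A quantity is *negligible* if it is at most $e^{-c\log^2d}$ in absolute value. Constants $c,C$ may change between lines and may depend on the parameter $a$ of Section 3.1.

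**Fact 2.1.** *For $q\ge2$, a symmetric traceless $j$-tensor $B$, and a matrix $W$,*
$$\|\langle B,u^{\otimes j}\rangle\|_q\le\sqrt{j!}\,(q/d)^{j/2}\|B\|_F,\qquad \big\|\,\|Wu\|^2\big\|_q\le 2q\|W\|_F^2/d .$$

*Proof.* For a standard Gaussian $g$, we have $\mathbb E\langle B,g^{\otimes j}\rangle^2=j!\|B\|_F^2$. Apply Gaussian hypercontractivity and the independence of $\|g\|$ and $g/\|g\|$. For the second bound, apply the case $j=1$ to each row of $W$. ∎

We use a standard form of second-order concentration.

**Lemma 2.2.** *Let $X$ be standard Gaussian, and let $g\in C^2$ have $\mathbb Eg(X)=0$. If $\|\nabla^2g\|_{\rm op}\le\gamma$ everywhere and $\mathbb E\|\nabla g\|^2\le\tau^2$, then $\log\mathbb Ee^{\lambda g}\le4\lambda^2\tau^2$ for $|\lambda|\le1/(6\gamma)$.*

*Proof.* The Maurey–Pisier inequality [Pis86] gives $\mathbb Ee^{f-\mathbb Ef}\le\mathbb Ee^{2\|\nabla f\|^2}$ for continuously differentiable, integrable $f$. Put $F=\|\nabla g\|^2$ and $t=2\lambda^2$. Then $\mathbb Ee^{\lambda g}\le\mathbb Ee^{tF}$, which is finite by the Hessian bound. Since $\|\nabla F\|^2\le4\gamma^2F$, a second application gives
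$$\mathbb Ee^{tF}\le e^{t\tau^2}\,\mathbb Ee^{8t^2\gamma^2F}\le e^{t\tau^2}(\mathbb Ee^{tF})^{1/2}.\qquad∎$$

**Lemma 2.3 (Location of SOSPs).** *In Definition 1.2, let $\mu=\mathbb EH$. Suppose that $\mu w=w$ for a unit vector $w$, and that $\mu\preceq0$ on $w^\perp$. Then every $(0.01,0.01)$-SOSP is within distance $0.04$ of $\pm w$.*

*Proof.* Write $x=tw+x_\perp$ and $r=\|x\|$. The curvature along $w$ is $r^2+2t^2-1$, so $r^2\ge0.33$. The gradient is $t(r^2-1)w+(r^2I-\mu)x_\perp$. Hence $\|x_\perp\|\le0.031$, then $|t|\ge0.57$, and then $|r^2-1|\le0.018$. It follows that $|t^2-1|\le0.019$, which gives the claim. ∎

## 3 A Lower Bound for Multi-Pass Algorithms

Let $Q$ and $(P_u)$ be distributions on a common space, with an arbitrary prior on $u$. Let $L_u\ge0$ be uniformly bounded and jointly measurable, with $\mathbb E_QL_u=1$. Write $L_u(E)=\mathbb E_Q[L_u\mathbf 1_E]$. We think of $L_u$ as a surrogate for $dP_u/dQ$, which need not exist.

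**Theorem 3.1.** *Let $S=ps+\lceil\log_2n\rceil$, let $q\ge2+\log_2n$, and let $1/q+1/q'=1$. Assume:*

*(I) Whenever $\|\phi\|_{q'}\le1$, the function $g_\phi=\mathbb E_u[\phi(u)(L_u-1)]$ satisfies $\log\mathbb E_Qe^{\lambda g_\phi}\le\lambda^2\tau^2$ for $0\le\lambda\le1/\gamma$.*

*(II) Every event $E$ satisfies $\mathbb E_u|P_u(E)-L_u(E)|\le\eta\,Q(E)+2^{-4S}$.*

*Let $\mathrm{TV}_u$ be the total variation distance between the outputs of an $(n,p,s)$-algorithm under $P_u^{\otimes n}$ and under $Q^{\otimes n}$. Then*
$$\mathbb E_u\mathrm{TV}_u\le14\tau\sqrt{nS}+12\gamma S+2n\eta+4\cdot2^{-S}.$$

*Proof.* By convexity, we may fix the random seed. Unmarked expectations are over independent $X_1,\dots,X_n\sim Q$. Define
$$\delta(b)=4\tau\sqrt{nb}+2\gamma b,\qquad b_0=4S\ln2,\qquad \delta=\delta(b_0)\le7\tau\sqrt{nS}+6\gamma S .$$
We may assume $\delta\le1/2$, since otherwise the claim is trivial.

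**Step 1: Reduction to one pass.** The *transcript* is the list of states at the ends of the $p$ passes. Fix a candidate transcript $\mathbf m=(m_1,\dots,m_p)$, and let $m_0$ be the initial state. Run all passes simultaneously, starting pass $j$ from $m_{j-1}$. This is a one-pass program whose state $V_t$ takes at most $2^{ps}$ values. By induction on the passes, the true transcript equals $\mathbf m$ exactly when $V_n=\mathbf m$.

Write $Q_t(v)=Q(V_t=v)$, and consider only states with $Q_t(v)>0$. Let $E^t_{v'v}$ be the set of samples that move the program from $v'$ to $v$ at time $t$.

**Step 2: A truncated likelihood ratio.** Set $Z_0=1$. Suppressing the dependence on $u$, define
$$\begin{aligned}
\bar Z_t(v)&=\frac1{Q_t(v)}\sum_{v'}Q_{t-1}(v')Z_{t-1}(v')\,L_u(E^t_{v'v}),\\
\hat Z_t(v)&=\frac1{Q_t(v)}\sum_{v'}Q_{t-1}(v')Z_{t-1}(v')\,\min\{L_u(E^t_{v'v}),P_u(E^t_{v'v})\},\\
Z_t(v)&=\min\{\hat Z_t(v),2\}.
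\end{aligned}$$
By induction, $0\le Z_t\le2$ and
$$Q_t(v)Z_t(v)\le P_u(V_t=v).\tag{1}$$
Let $\ell_t=\bar Z_t-Z_t\ge0$, and let $Y_t=\sum_{i\le t}Z_{i-1}(V_{i-1})(L_u(X_i)-1)$.

We have $\bar Z_t(V_t)=\mathbb E[Z_{t-1}(V_{t-1})L_u(X_t)\mid V_t]$. Moreover, $\mathbb E[\mathbb E[F\mid V_{t-1}]\mid V_t]=\mathbb E[F\mid V_t]$ for every bounded function $F$ of $X_1,\dots,X_{t-1}$. This holds because $V_t$ depends on these samples only through $V_{t-1}$. Induction now gives
$$Z_t(V_t)=1+\mathbb E\Big[Y_t-\sum_{i\le t}\ell_i(V_i)\ \Big|\ V_t\Big],\qquad \hat Z_t(V_t)\le\bar Z_t(V_t)\le1+\mathbb E[Y_t\mid V_t].\tag{2}$$

**Step 3: Conditioning the martingale.** We claim that every event $\mathcal A$ with $Q(\mathcal A)\ge e^{-b}$, where $b>0$, satisfies
$$\big\|\mathbb E[Y_t\mid\mathcal A]\big\|_q\le\delta(b).\tag{3}$$
Fix $\phi$ with $\|\phi\|_{q'}\le1$. The $i$th increment of $\mathbb E_u[\phi Y_t]$ is $2g_{\phi_i}(X_i)$, where $\phi_i=\phi Z_{i-1}(V_{i-1})/2$. The function $\phi_i$ is determined by earlier samples and has $L^{q'}$ norm at most one. For $0<\lambda\le1/(2\gamma)$, Jensen's inequality and (I) therefore give
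$$\lambda\,\mathbb E\big[\mathbb E_u[\phi Y_t]\ \big|\ \mathcal A\big]\le b+\log\mathbb Ee^{\lambda\mathbb E_u[\phi Y_t]}\le b+4n\lambda^2\tau^2 .$$
Take $\lambda=\min\{\sqrt{b/n}/(2\tau),\,1/(2\gamma)\}$ and maximize over $\phi$ to obtain (3).

**Step 4: Bounding the losses.** Let $\mathcal A=\{V_n=\mathbf m\}$, and suppose $Q(\mathcal A)\ge2^{-2S}$. Then $Q(V_t=v\mid\mathcal A)\le2^{2S}Q_t(v)$. Split
$$\ell_t=(\bar Z_t-\hat Z_t)+(\hat Z_t-2)_+ .$$
By (II), $\mathbb E_u(\bar Z_t-\hat Z_t)(v)\le2\eta+2\cdot2^{-4S}/Q_t(v)$. The first term thus contributes at most $2\eta+2\cdot2^{ps-2S}$ to $\mathbb E_u\mathbb E[\ell_t(V_t)\mid\mathcal A]$.

For the second term, use (2), (3) and the inequality $(x-1)_+\le\min\{|x|,|x|^q\}$. Put $b_v=\ln(1/Q_t(v))$.

- If $b_v\le b_0$, then $\mathbb E_u(\hat Z_t(v)-2)_+\le\delta^q$.
- If $b_v>b_0$, it is at most $\delta(b_v)\le b_v/b_0$. Since $Q_t(v)b_v/b_0\le e^{-b_0}=2^{-4S}$, all these states together contribute at most $2^{ps-2S}$.

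Sum over $t$, using $n\delta^q\le\delta$ and $n2^{ps}\le2^S$. By (2) and (3),
$$\mathbb E_u(1-Z_n(\mathbf m))_+\le2\delta+2n\eta+3\cdot2^{-S}.$$
Finally, (1) shows that $\mathrm{TV}_u\le\sum_{\mathbf m}Q(\mathbf m)(1-Z_n(\mathbf m))_+$, where each summand uses the program built for that $\mathbf m$. Transcripts of probability below $2^{-2S}$ have total probability at most $2^{-S}$. The theorem follows. ∎

### 3.1 The Hard Instance for Low Rank Matrix Sensing

**Reduced samples.** Let $\mathbb S$ be the space of symmetric traceless $d\times d$ matrices, of dimension $N=(d-1)(d+2)/2$. Let $G$ be the standard Gaussian measure on $\mathbb S$. Put
$$c_d=\sqrt{1-1/d},\qquad M_u=(uu^\top-I/d)/c_d,\qquad z=\langle X,M_u\rangle .$$
Then $\|M_u\|_F=1$. Let $G_{u,y}$ be the law of $X\sim G$ given $z=y$. A *clean reduced sample* is a pair $(X,y)$ with $y\sim\mathcal N(0,1)$ and $X\sim G_{u,y}$.

Let $A^\perp$ be an independent standard Gaussian in the orthogonal complement of $\mathbb S$ in $\mathbb R^{d\times d}$. The map
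$$(X,y)\mapsto\big(X+A^\perp,\ c_dy+\mathrm{tr}(A^\perp)/d+\zeta\big)\tag{4}$$
turns a clean reduced sample into a clean sensing sample. A streaming algorithm can apply it using its free seed. The reference distribution is $Q=G\otimes\mathcal N(0,1)$.

Fix a constant $a\in(0,1/2)$, and choose $T$ with $\mathbb P(|y|>T)=a$.

**Cancelling the first and third moments.** For $|y|\le T$, we need a density $B_y\ge1/2$ relative to $\mathcal N(0,1)$ such that
$$(1-a)y^j+a\,\mathbb E[B_y(z)z^j]=0\qquad(j=1,3).\tag{5}$$
Let $\chi$ be a smooth even probability density supported in $[-1,1]$, and take
$$B_y(z)=\frac12+\frac{\chi(z/w_0)}{2w_0\,\varphi(z)}\Big(1+c_1\frac z{w_0}+c_3\frac{z^3}{w_0^3}\Big).$$
The Gram matrix of $t$ and $t^3$ under $\chi$ is invertible. Hence (5) has a solution with $|c_1|+|c_3|=O(1/w_0)$, uniformly in $|y|\le T$. For a large constant $w_0$, we have $B_y\ge1/2$, and $B_y$ and its first two derivatives are uniformly bounded. The second Hermite coefficient of the mixture is the bounded quantity
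$$\beta_y=\tfrac12\big((1-a)(y^2-1)+a\,\mathbb E[B_y(z)(z^2-1)]\big).$$

**Cancelling the partial traces.** The variables $U_1=d\|Xu\|^2/N$ and $U_2=\|X\|_F^2/N$ have mean one under $G$. Define
$$\Gamma_u=\frac{2(d+2)}{d+4}(U_1-1)-\frac d{d+4}(U_2-1),\qquad R_u=z^2-1-\Gamma_u .$$
Substituting the definitions shows that $c_d^2R_u(X)$ is the restriction to the unit sphere of
$$(u^\top Xu)^2-\frac{4\|u\|^2\|Xu\|^2}{d+4}+\frac{2\|u\|^4\|X\|_F^2}{(d+2)(d+4)} .$$
This polynomial in $u$ is harmonic. Indeed, the Laplacians of $(u^\top Xu)^2$, $\|u\|^2\|Xu\|^2$ and $\|u\|^4$ are, respectively,
$$8\|Xu\|^2,\qquad(2d+8)\|Xu\|^2+2\|u\|^2\|X\|_F^2,\qquad4(d+2)\|u\|^2 .$$
It differs from $(u^\top Xu)^2$ by a multiple of $\|u\|^2$, so it is the harmonic part of that quartic. Let $\Pi$ be the orthogonal projection onto symmetric traceless 4-tensors. We obtain
$$R_u(X)=c_d^{-2}\langle X\otimes X,\Pi u^{\otimes4}\rangle.\tag{6}$$

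To keep densities positive, we cut off $\Gamma_u$. Let $\psi$ be smooth and supported in $[1-\theta,1+\theta]$, with $|\psi|\le\theta$ and $\psi(t)=t-1$ for $|t-1|\le\theta/2$. Obtain $\tilde\Gamma_u$ from $\Gamma_u$ by replacing each $U_i-1$ with $\psi(U_i)-\mathbb E_G\psi(U_i)$. Then $|\tilde\Gamma_u|\le6\theta$. For a small constant $\theta$,
$$b_{u,y}(X)=B_y(z)-\beta_y\tilde\Gamma_u(X)/a$$
is a probability density relative to $G$, and $b_{u,y}\ge1/4$.

**The corrupted distribution.** Under $P_u$, draw $y\sim\mathcal N(0,1)$, and then
$$X\sim\begin{cases}(1-a)\,G_{u,y}+a\,b_{u,y}\,G&\text{if }|y|\le T,\\ G&\text{if }|y|>T.\end{cases}$$
This distribution arises from a clean reduced sample by redrawing $X$ with probability at most $2a$.

**The surrogate.** Let $\Lambda=\log d$. Let $\kappa$ be the even function whose Fourier transform equals $1$ for $|\omega|\le\Lambda$ and $e^{-\omega^2/\Lambda^4}$ otherwise. Fourier inversion gives $\|\kappa^{(j)}\|_\infty\le C\Lambda^6$ for $j\le2$. It also shows that $\kappa$ is uniformly within $1/\Lambda$ of a Gaussian density, so $\kappa\ge-1/\Lambda$.

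For $|y|\le T$, let $h_y(z)$ be $(1-a)\kappa(z-y)/\varphi(y)+aB_y(z)$ minus its Gaussian mean, and set
$$L_u(X,y)=1+h_y(z)-\beta_y\tilde\Gamma_u(X).$$
For $|y|>T$, set $L_u=1$.

For $j\le3$, the Fourier transform of $z^j\varphi(z)$ has negligible $L^1$ mass outside $[-\Lambda,\Lambda]$. Hence
$$\mathbb E[\kappa(z-y)z^j]/\varphi(y)=y^j+\text{negligible}\qquad(j\le3,\ |y|\le T).\tag{7}$$
In particular, for $|y|\le T$,
$$L_u=(1-a)\kappa(z-y)/\varphi(y)+a\,b_{u,y}+\text{negligible}.\tag{8}$$
Thus $L_u\ge0$ for large $d$. By construction, $L_u$ is bounded and $\mathbb E_QL_u=1$.

The following two lemmas are proved in Appendix A.

**Lemma 3.2.** *Condition (I) holds with $q=\lceil15\log_2d\rceil$ and $\tau=\gamma=C\log^8(d)/d^2$.*

**Lemma 3.3.** *Every event $E$ satisfies $\mathbb E_u|P_u(E)-L_u(E)|\le e^{-c\log^2d}\,Q(E)+e^{-cd^2}$.*

### 3.2 Proofs of the Main Results

*Proof of Theorem 1.5.* We may assume $n\le d^{14}$, since otherwise the bound follows from $ps\ge1$. Adding unused bits, we may assume $s\ge10$ at a constant-factor cost.

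Take $a=\epsilon/20$, and feed the algorithm samples from $P_u$ through (4). By Markov's inequality, more than $\epsilon n$ samples are redrawn with probability at most $1/10$. The algorithm therefore succeeds with probability at least $2/3-1/10$.

Under $Q$, its output is independent of $u$. If one output is correct for both $u$ and $u'$, then $\langle u,u'\rangle^2\ge1/2$. So each output is correct for a set of $u$ of measure at most $2/d$. It follows that $\mathbb E_u\mathrm{TV}_u\ge1/2$ for large $d$.

If $S\le d^2/\log^8d$, Lemmas 3.2 and 3.3 verify the hypotheses of Theorem 3.1, with $n\eta=o(1)$. That theorem then gives $\tau(\sqrt{nS}+S)\ge c$. In every case,
$$S\ge c\min\{d^2/\log^8d,\ d^4/(n\log^{16}d)\}.$$
Since $S\le Cps\log d$, the theorem follows. ∎

*Proof of Theorem 1.4.* Take $d=D$. Again we may assume $n\le D^{14}$ and $s\ge10$. Set
$$a=\frac{10^{-4}}{60K^2},\qquad\epsilon_0=20a,\qquad\alpha=\frac{\epsilon}{20a}\le1 .$$
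Dilute $P_u$ and $Q$ by returning a blank symbol with probability $1-\alpha$. Map a blank to $H=0$. Map any other sample by (4), with $\zeta=0$, to $(A,y')$, and then to $H=y'(A+A^\top)/(2\alpha)$.

For clean samples, $\mathbb EH=uu^\top$ and $\mathbb E\langle H,W\rangle^2\le3\|W\|_F^2/\alpha=\sigma^2\|W\|_F^2$. So the clean distribution is $\sigma$-admissible. Each sample is corrupted with probability at most $2a\alpha=\epsilon/10$.

Since $K\sigma\sqrt\epsilon=0.01$, Lemma 2.3 shows that a successful output is within $0.04$ of $\pm u$. As before, $\mathbb E_u\mathrm{TV}_u\ge1/2$.

Set $L_u=1$ on the blank symbol. The bound of Lemma 3.3 is preserved. For $\lambda\tau\le1$,
$$\log\big(1+\alpha(e^{\lambda^2\tau^2}-1)\big)\le2\alpha\lambda^2\tau^2 .$$
Thus (I) holds with $\tau^2$ replaced by $2\alpha\tau^2$ and with the same $\gamma$. The preceding proof now applies with $2\alpha n$ in place of $n$ in its last display. ∎

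## 4 A Lower Bound for Polynomial-Time Algorithms

*Proof of Theorem 1.7.* Choose a constant $\ell\ge3$, and put
$$k_0=2^{\ell-1},\qquad j=k_0/2+1,\qquad k=k_0+2j .$$
Take $\ell$ large enough that $2^{-\ell}\le\epsilon/20$ and $j\delta\ge2$. We are given $\lceil m^{(k-1)/2}\rceil=\lceil m^{k_0+1/2}\rceil$ equations.

**Equations as matrices.** Fix three disjoint sets $V_0,V_1,V_2\subset[m]$ of size $\lfloor m/3\rfloor$. Keep the equations whose index set is $I_0\cup r\cup c$, where $I_0\subset V_0$ has size $k_0$, and $r\subset V_1$ and $c\subset V_2$ have size $j$. Sort them into buckets according to $I_0$. With probability $1-o(1)$, every bucket contains $\Theta(\sqrt m)$ equations. Reserve two equations from one fixed bucket.

Let $D_0=\binom{\lfloor m/3\rfloor}{j}$ and $D=2D_0$. In the planted case, define unit vectors by $u_r=x^r/\sqrt{D_0}$ and $v_c=x^c/\sqrt{D_0}$.

An equation with label $b$ gives the matrix $D_0\,b\,e_re_c^\top/(1-2\nu)$. Given $x$ and the bucket sizes, these matrices are independent. Those in bucket $I_0$ have mean $x^{I_0}uv^\top$ and covariance at most $(1-2\nu)^{-2}I$.

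**Making one sample.** Choose distinct uniformly random indices $i_w\in V_0$, one for each nonzero $w\in\mathbb F_2^\ell$. For each nonzero $\xi\in\mathbb F_2^\ell$, the set $I_\xi=\{i_w:\langle\xi,w\rangle=1\}$ has size $k_0$. Let $Y_\xi$ be the average of $t$ unused matrices from bucket $I_\xi$. Output
$$H=\begin{pmatrix}0&Y\\Y^\top&0\end{pmatrix},\qquad Y=-\sum_{\xi\ne0}Y_\xi .$$
Let $w^*\in\mathbb F_2^\ell$ be the sum of those $w$ with $x_{i_w}=-1$. Then $x^{I_\xi}=(-1)^{\langle\xi,w^*\rangle}$, and so
$$\mathbb E[Y\mid x,(i_w)]=\big(1-2^\ell\,\mathbf 1\{w^*=0\}\big)\,uv^\top .$$

Call the sample an inlier if $w^*\ne0$. For an inlier, $Y$ has mean $uv^\top$, and $H$ has covariance at most $2^{\ell+1}/(t(1-2\nu)^2)$. For a large constant $t$, the inlier distribution is therefore $\sigma$-admissible. With probability $1-o(1)$, the vector $x$ is nearly balanced on $V_0$. The outlier probability is then $2^{-\ell}+o(1)\le\epsilon/10$.

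**Making enough samples.** We need at most $D^{2-\delta}\le m^{k_0}$ samples. Each requests a given bucket with probability $O(m^{-k_0})$. With probability $1-o(1)$, every bucket receives $O(\log m)$ requests and none is exhausted. Given $x$, our samples thus agree with an i.i.d. sequence with probability $1-o(1)$. By Markov's inequality, that sequence is $\epsilon$-corrupted with probability at least $9/10$.

**Distinguishing.** Run the supposed algorithm to obtain $\hat x$. By Lemma 2.3, with probability at least $1/2$ it is within $0.04$ of $\pm(u,v)/\sqrt2$. In that case, $\hat s_{rc}=\mathrm{sign}(\hat x_r\hat x_c)$ equals $x^rx^c$ for at least 99% of the pairs $(r,c)$.

Let $(r,c,b)$ and $(r',c',b')$ be the reserved equations, and output $bb'\hat s_{rc}\hat s_{r'c'}$. In the planted case, its mean given $x$ and $\hat x$ is
$$(1-2\nu)^2\big(\mathbb E_{r,c}[x^rx^c\hat s_{rc}]\big)^2 .$$
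This is always nonnegative, and it is at least $0.9(1-2\nu)^2$ on success. With uniform labels the mean is zero. We obtain a constant distinguishing advantage, contradicting Assumption 1.6. ∎

## Appendix A: Omitted Proofs for the Hard Instance

### A.1 Proof of Lemma 3.2

Fix $\phi$ with $\|\phi\|_{q'}\le1$. For $|y|>T$ we have $g_\phi=0$, so fix $|y|\le T$. The function $g=g_\phi(\cdot,y)$ has mean zero under $G$. By Lemma 2.2, it suffices to bound both $\sup\|\nabla^2g\|_{\rm op}$ and $(\mathbb E\|\nabla g\|^2)^{1/2}$ by $C\Lambda^6q^2/d^2$, uniformly in $y$.

**Hessian.** Let $W\in\mathbb S$ have unit Frobenius norm. Then
$$(\partial_WU_1)^2\le4U_1\,d\|Wu\|^2/N,\qquad\partial_W^2U_1=2d\|Wu\|^2/N .$$
The same bounds hold for $U_2$ with $d\|Wu\|^2$ replaced by $1$. Since $\psi$ has bounded support, for every $X$,
$$|\partial_W^2L_u|\le C\Lambda^6\langle M_u,W\rangle^2+C\,(d\|Wu\|^2+1)/N .$$
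By Fact 2.1, the right side has $L^q$ norm at most $C\Lambda^6q^2/d^2$. Hölder's inequality gives the Hessian bound.

**Gradient.** Expand $h_y=\sum_{j\ge1}a_j\mathsf h_j$ in orthonormal Hermite polynomials. By (5) and (7),
$$L_u-1=\beta_yR_u+\sum_{j\ge4}a_j\mathsf h_j(z)+e_u .$$
Here $e_u$ is the sum of $\beta_y(\Gamma_u-\tilde\Gamma_u)$ and a cubic in $z$ with negligible coefficients. We treat the three terms separately.

First, the gradient of $\Gamma_u-\tilde\Gamma_u$ vanishes unless some $|U_i-1|$ exceeds $\theta/2$. By Gaussian concentration, this event has probability at most $e^{-cd}$. Since $\mathbb E\|\nabla U_i\|^4=O(1)$, the quantity $\mathbb E\|\nabla e_u\|^2$ is negligible. So is the contribution of $e_u$ to $\mathbb E\|\nabla g\|^2$, because $\|\phi\|_1\le1$.

Second, let $\Theta=\mathbb E_u[\phi(u)\Pi u^{\otimes4}]$. For every symmetric traceless 4-tensor $B$ of unit norm, Fact 2.1 gives
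$$\langle B,\Theta\rangle\le\|\langle B,u^{\otimes4}\rangle\|_q\le Cq^2/d^2 .$$
Thus $\|\Theta\|_F\le Cq^2/d^2$. By (6), $\mathbb E_u[\phi R_u]$ is a quadratic form in $X$ whose matrix has Frobenius norm at most $c_d^{-2}\|\Theta\|_F$. Its expected squared gradient is therefore at most $Cq^4/d^4$.

Third, let $u,u'$ be independent, and put $\rho=\langle M_u,M_{u'}\rangle\in[-1,1]$. By Hermite orthogonality, the contribution of degrees $j\ge4$ has expected squared gradient
$$\sum_{j\ge4}ja_j^2\,\mathbb E_{u,u'}[\phi(u)\phi(u')\rho^j]\le\|h_y'\|_\infty^2\,\big(\mathbb E_{u,u'}\rho^{4q}\big)^{1/q}\le C\Lambda^{12}q^4/d^4 .$$
We used Hölder's inequality on the product space, followed by Fact 2.1 for fixed $u'$. Adding the three contributions proves the lemma. ∎

### A.2 Proof of Lemma 3.3

For $B\in\mathbb S$ with eigenvalues $\lambda_1\ge\dots\ge\lambda_d$, put
$$m=\lfloor d/4\rfloor,\qquad\Delta(B)=\lambda_m-\lambda_{d+1-m},\qquad\Psi(B)=\mathbb E_ue^{i\langle B,M_u\rangle}.$$

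**Claim A.1.** *For large $d$, $|\Psi(B)|\le2\,(1+c\Delta(B)^2/d^2)^{-d/20}$.*

*Proof.* Work in an eigenbasis of $B$. For $i\le m$, pair coordinate $i$ with coordinate $d+1-i$, and let $r_i$ be the norm of that pair of coordinates of $u$. Given these norms and the unpaired coordinates, the angles within the pairs are independent and uniform. Averaging over an angle produces the Bessel function $J_0$, which satisfies $|J_0(x)|\le(1+cx^2)^{-1/4}$. Hence
$$|\Psi(B)|\le\mathbb E\prod_{i\le m}(1+cr_i^4\Delta^2)^{-1/4}.$$
Write $u=g/\|g\|$ for a standard Gaussian $g$. Then $r_i^2=\xi_i/\|g\|^2$, with independent $\xi_i\sim\chi_2^2$. The event $\|g\|^2\le2d$ is independent of $u$ and has probability at least $1/2$. Restricting to it gives
$$|\Psi(B)|\le2\big(\mathbb E(1+c\xi_1^2\Delta^2/d^2)^{-1/4}\big)^m .$$
Finally, $\mathbb E(1+\xi_1^2x^2)^{-1/4}\le(1+cx^2)^{-1/4}$. Indeed, the left side is $1-\Theta(x^2)$ near zero, is continuous and below one elsewhere, and is $O(|x|^{-1/2})$ because $\mathbb E\xi_1^{-1/2}<\infty$. ∎

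**Claim A.2.** *For $X\sim G$, large $d$ and $0<t\le1$, $\mathbb P(\Delta(X)\le t\sqrt d)\le(Ct)^{d^2/10}$.*

*Proof.* Adding a multiple of the identity does not change eigenvalue gaps, so we may use a standard Gaussian symmetric matrix. Its unordered eigenvalues have density proportional to $\prod_{i<j}|\lambda_i-\lambda_j|\,e^{-\|\lambda\|^2/2}$. By Mehta's integral, the normalizing constant is
$$(2\pi)^{d/2}\prod_{j\le d}\frac{\Gamma(1+j/2)}{\Gamma(3/2)}=d^{d^2/4}e^{O(d^2)} .$$
So $x=\lambda/\sqrt d$ has density at most $C^{d^2}\prod_{i<j}|x_i-x_j|\,e^{-d\|x\|^2/2}$.

On the event in question, at least $d/2$ of the $x_i$ lie in an interval of length $t$. There are at most $2^d$ choices for their indices. For each choice, at least $d^2/10$ factors in the product are at most $t$. Bound every other factor by $(1+|x_i|)(1+|x_j|)$, and use $\int(1+|x|)^de^{-dx^2/2}dx\le C^d$ in each coordinate. ∎

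We now prove the lemma. Let $F:\mathbb S\to[0,1]$ be continuous, and write $G(F)=\int F\,dG$. The function $\rho_u(t)=\varphi(t)G_{u,t}(F)$ is continuous. Its Fourier transform is $\hat\rho_u(\omega)=\mathbb E_G[Fe^{i\omega z}]$. For independent $X,X'\sim G$,
$$\mathbb E_u|\hat\rho_u(\omega)|^2\le\mathbb E\big[F(X)F(X')\,|\Psi(\omega(X-X'))|\big].$$

Put $\Delta_0=\Delta(X-X')/\sqrt d$, and let $t_0$ be a small constant. By Claim A.1, the event $\Delta_0>t_0$ contributes at most $2G(F)^2(1+c\omega^2/d)^{-d/20}$.

On the complementary event, Claim A.1 gives $|\Psi|\le Cd^2\omega^{-4}\Delta_0^{-4}$. Claim A.2, applied to $(X-X')/\sqrt2$ and summed over dyadic scales, gives $\mathbb E[\Delta_0^{-4}\mathbf 1\{\Delta_0\le t_0\}]\le e^{-cd^2}$. Combining the two events and taking square roots,
$$\mathbb E_u|\hat\rho_u(\omega)|\le2G(F)(1+c\omega^2/d)^{-d/40}+e^{-cd^2}\omega^{-2}.$$

In particular, $\hat\rho_u$ is integrable for almost every $u$, so Fourier inversion holds at every point. The Fourier transform of $\kappa$ takes values in $[0,1]$ and equals one on $[-\Lambda,\Lambda]$. For every $y$, we therefore get
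$$\mathbb E_u\big|\varphi(y)G_{u,y}(F)-\mathbb E_G[F\,\kappa(z-y)]\big|\le\int_{|\omega|>\Lambda}\mathbb E_u|\hat\rho_u(\omega)|\,d\omega\le e^{-c\log^2d}\,G(F)+e^{-cd^2}.\tag{9}$$
For fixed $y$, the outer inequality in (9) extends to indicators of Borel sets. To see this, approximate an indicator by continuous $[0,1]$-valued functions in $L^1$ of the finite measure $G+\mathbb E_uG_{u,y}$.

Finally, let $E_y$ be the section of $E$ at $y$. By (8), the difference $P_u(E)-L_u(E)$ equals
$$(1-a)\int_{-T}^{T}\Big(\varphi(y)G_{u,y}(E_y)-\mathbb E_G[\mathbf 1_{E_y}\kappa(z-y)]\Big)\,dy$$
up to a negligible multiple of $Q(E)$. Apply (9) to each section, and use $\int_{-T}^TG(E_y)\,dy\le Q(E)/\varphi(T)$. ∎
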